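# The Sample Complexity of Model-Based Imitation Learning from Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation learning when the dynamics are known, the demonstrated states and inputs carry Gaussian noise, and the learner must itself act on noisy measurements. For linear plants with a Gaussian initial state and arbitrary nonlinear experts, we determine the minimax exponent: the excess tracking error after $N$ demonstrations is $N^{-\alpha+o(1)}$. The exponent $\alpha$ is given by an explicit inequality between a Riccati matrix and an observability Gramian, and a closed-form multi-step predictor attains it. As the horizon grows, $\alpha$ stays bounded below for stable plants and decays exponentially for unstable ones, so errors compound in the exponent of the sample complexity. If the demonstrations are cut into independent shorter windows, no algorithm has a polynomial rate. For analytic nonlinear plants, the worst-case rate is $\exp(-\Theta(\sqrt{\log N}))$.

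## I. Introduction

Imitation learning builds a controller from recordings of an expert. Its simplest form, behavior cloning (BC) [1], regresses inputs on states, and its errors can accumulate in closed loop [2]. With exact measurements, this effect is well studied. It is at most polynomial in the horizon in discrete problems [2], [3], where a known model can reduce it further [4]. In continuous control with unknown dynamics it can be exponential [5], which motivates action chunking and exploratory demonstrations [6].

Less is known about noisy measurements. Bo and Ghassami [7] give identification conditions under measurement error, and Sriraman et al. [8] study noisy expert feedback. Somalwar et al. [9] compare single-step and multi-step linear predictors.

The closest work is that of Balim, Hu, Zhang and Li [10]. They pose model-based imitation with noise in both the data and the execution, and propose Predictive Imitation Learning (PIL), which trains multi-step predictors along with the policy. Their guarantees concern linear experts on linear plants. Their error bound has a term that does not vanish with more data, and their comparison with BC covers one-step prediction. This leaves open what can be achieved for nonlinear experts or plants, and whether long prediction horizons are needed.

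The problem is also related to errors-in-variables regression. Recovering a smooth regression function under Gaussian covariate noise is possible only at logarithmic rates [11]. Predicting from a noisy future covariate can be much easier. Carroll, Delaigle and Hall [12] showed that the rate then depends on how the training and future errors compare. In a control problem, the dynamics determine both errors.

*Contribution:* We compare the learner with the best policy that knows the expert but uses the learner's noisy sensor.

1. For linear plants we find the exact minimax exponent and an algorithm that attains it. The algorithm needs no smoothness, Markov property or parametrization of the expert. The lower bound holds even with two candidate experts.
2. We show that independent windows of length at most $T-n$, where $T$ is the horizon and $n$ the state dimension, allow no polynomial rate.
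3. We give an upper bound for every analytic nonlinear plant, and a plant on which it is tight up to the constant in the exponent.

Oscillating alternatives are a standard device in deconvolution [11]. Our comparison of two Gaussian kernels follows the idea used to compare powers of quantum Gaussian states [13], and we prove the form that we need directly.

*Notation:* We write $\|x\|_Q^2=x^\top Qx$, and $\varphi$ is the standard Gaussian density. For a multi-index $k\in\mathbb N_0^n$, $|k|=\sum_ik_i$. Scalar functions act on symmetric matrices through their eigenvalues. Positive constants $c,C$ never depend on $N$.

## II. Problem Setup and Preliminaries

The plant is
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad 0\le t<T,$$
with $f$ known and $x_0\sim\mathcal N(0,I)$. Any known positive definite initial covariance reduces to this case by a change of coordinates.

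The expert is a causal feedback law on the true states. It may be randomized and history dependent. Its trajectory is $w=(x_0,u_0,\dots,u_{T-1},x_T)$. For $L\ge1$, let $\mathcal E_L$ be the class of experts such that, almost surely and for all $t$,
$$\mathbb E[\|x_t\|^2\mid x_0]\le L^2(1+\|x_0\|^2),\qquad \mathbb E[\|u_t\|^2\mid x_0]\le L^2(1+\|x_0\|^2).$$

A demonstration records $y_t=x_t+\xi_t$ and $v_t=u_t+\eta_t$. The noises are independent centered Gaussians with known covariances $\Sigma_\xi,\Sigma_\eta\succ0$. We stack a demonstration as $d=w+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\Sigma)$. The learner receives $N\ge3$ independent demonstrations.

A *policy* $\pi$ starts from $\hat x_0=x_0$ and chooses $\hat u_t$ from $\hat y_0,\dots,\hat y_t$, possibly using a random seed. Here $\hat y_t=\hat x_t+\hat\xi_t$, with fresh noise $\hat\xi_t\sim\mathcal N(0,\Sigma_\xi)$. For weights $Q,R\succ0$, the tracking cost and regret are
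$$J(\pi)=\frac1T\sum_{t<T}\mathbb E\big[\|\hat x_{t+1}-x_{t+1}\|_Q^2+\|\hat u_t-u_t\|_R^2\big],\qquad \mathrm{Reg}(\pi)=J(\pi)-\inf_{\pi'}J(\pi').$$
The infimum is the error forced by the sensor, and the regret is the part that data can remove. We study the minimax regret
$$\mathcal M_N=\inf_{\text{algorithms}}\ \sup_{\text{experts in }\mathcal E_L}\mathbb E\,\mathrm{Reg}(\hat\pi).$$

For $V\succ0$, let $z_V$ be $x_0$ plus independent $\mathcal N(0,V^{-1})$ noise. Define
$$\mathsf T_Vg(z)=\mathbb E[g(x_0)\mid z_V=z],\qquad \|\mathsf T_Vg\|^2=\mathbb E\,|\mathsf T_Vg(z_V)|^2 .$$
The posterior of $x_0$ given $z_V$ is Gaussian with covariance $(I+V)^{-1}$.

## III. Proposed Solution

We first recall the existing methods. We then derive the optimal policy for a known expert and estimate the predictors that it uses. Except at the end of Section III-D, the plant here is linear: $f(x,u)=Ax+Bu$.

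### A. Behavior Cloning and Windowed Methods

BC minimizes a sum of losses over the pairs $(y_t,v_t)$. Rollout-based imitation and PIL [10] minimize sums of losses over the *windows* $(y_{t:t+H},v_{t:t+H-1})$, and start each prediction from the measurement $y_t$. Our method predicts over the whole horizon. It also estimates the starting state from the whole demonstration.

### B. The Optimal Policy

Define the multi-step predictor $G(x)=\mathbb E[w\mid x_0=x]$, with state and input blocks $G_t^x$ and $G_t^u$. Starting from $S_T=Q$, set
$$M_t=R+B^\top S_{t+1}B,\qquad K_t=-M_t^{-1}B^\top S_{t+1}A,\qquad S_t=Q+A^\top S_{t+1}A-K_t^\top M_tK_t .$$
Let $g_t=G_t^u-K_tG_t^x$. Let $\mathcal F_t$ be the learner's information at time $t$, and let $\bar x_t=\mathbb E[\hat x_t\mid\mathcal F_t]$ be the Kalman estimate of its own state.

**Lemma 1.** *Every policy satisfies*
$$\mathrm{Reg}(\pi)=\frac1T\sum_{t<T}\mathbb E\,\big\|\hat u_t-K_t\bar x_t-\mathbb E[g_t(x_0)\mid\mathcal F_t]\big\|_{M_t}^2. \tag{1}$$
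*The filtration $(\mathcal F_t)$ does not depend on the policy. Conditioning a function of $x_0$ on $\mathcal F_{T-1}$ is the operator $\mathsf T_W$, where*
$$W=\sum_{t<T}(A^t)^\top\Sigma_\xi^{-1}A^t. \tag{2}$$

Thus the optimal policy depends on the expert only through $G$. The Gramian $W$ is the information about $x_0$ that the learner gathers during execution.

### C. Learning the Multi-Step Predictors

The information about $x_0$ in a demonstration is described by a Riccati matrix. Define $P\succ0$ by the linear-quadratic regulator (LQR) problem
$$x^\top Px=\min_{u_0,\dots,u_{T-1}}\ \sum_{t\le T}\|x_t\|^2_{\Sigma_\xi^{-1}}+\sum_{t<T}\|u_t\|^2_{\Sigma_\eta^{-1}},\qquad x_0=x, \tag{3}$$
subject to the dynamics. Let $Fx$ be the minimizing trajectory, so that $P=F^\top\Sigma^{-1}F$.

**Lemma 2.** *For every expert, $z=P^{-1}F^\top\Sigma^{-1}d$ equals $x_0$ plus $\mathcal N(0,P^{-1})$ noise that is independent of $w$. Moreover, $\mathbb E[\varepsilon\mid z]=F(I+P)^{-1}z$.*

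Rotate the coordinates so that $P$ is diagonal, and put
$$\Theta=\operatorname{arsinh}\big((2P)^{-1/2}\big)=\operatorname{diag}(\theta_i),\qquad \Lambda=(\coth2\Theta)^{1/2}=\operatorname{diag}(\ell_i).$$
Then $I+P=\coth(2\Theta)\coth\Theta$. With $\psi_j$ the orthonormal Hermite functions, define
$$e_k(x)=\prod_i\sqrt{\ell_i}\,\psi_{k_i}(\ell_ix[i]),\qquad E_k=2\sum_ik_i\theta_i,\qquad \lambda_k=e^{-E_k}\prod_i\sqrt{\frac{1+e^{-4\theta_i}}{4\pi}},$$
where $x[i]$ is the $i$th coordinate of $x$. The estimator is
$$\hat G=\sum_{E_k\le\log N}\hat G_k\,e_k,\qquad \hat G_k=\frac1{N\lambda_k}\sum_{i=1}^N\big(d^{(i)}-F(I+P)^{-1}z^{(i)}\big)\,\mathsf T_Pe_k(z^{(i)}). \tag{4}$$
The learned policy is
$$\hat u_t=K_t\bar x_t+\mathbb E\big[\hat G^u_t(x_0)-K_t\hat G_t^x(x_0)\mid\mathcal F_t\big]. \tag{5}$$

### D. Implementation

- *Training:* Two Riccati recursions give $K_t$, $F$ and $P$. Equation (4) then consists of $O((\log N)^n)$ sample averages.
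- *Execution:* A Kalman filter gives $\bar x_t$ and the posterior of $x_0$. Every conditional expectation in (4) and (5) is the integral of a polynomial against a Gaussian, and so has a closed form.
- *Nonlinear plants:* Take $Fx=(x,0,\dots,0)$, so that $P=\Sigma_\xi^{-1}$ and $z=y_0$. Use (4) with the cutoff $E_k\le\frac12\log N$. Return a policy that minimizes, to within $1/N$, the cost $\hat J$ obtained from $J$ by replacing $w$ with $\hat G(x_0)$. We make no efficiency claim for this planning step.

## IV. Performance Guarantees

Define
$$\boxed{\ \alpha=\alpha(P,W)=\max\big\{\beta\in(0,1]:\ I+W\preceq\coth(2\Theta)\coth(\beta\Theta)\big\}.\ } \tag{6}$$
The right side of the inequality decreases in $\beta$ and diverges as $\beta\downarrow0$, so $\alpha$ is well defined. It equals $1$ exactly when $W\preceq P$.

The following condition is used only for lower bounds. Its first half holds for every exactly sampled continuous-time linear plant.

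**Assumption 1.** $A$ is invertible and $B\ne0$.

**Theorem 1 (minimax exponent).** *Let $f(x,u)=Ax+Bu$.*

*(a) For every expert in $\mathcal E_L$, the policy (5) satisfies*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le CL^2(\log N)^{5n}N^{-\alpha}.$$
*The constant depends only on $A,B,Q,R,\Sigma_\xi,\Sigma_\eta$ and $T$. If $A$ is Schur stable, it can be chosen independently of $T$.*

*(b) Suppose that Assumption 1 holds and that $L$ exceeds a system-dependent constant. Fix $\epsilon>0$ and $r\in\mathbb N$. For all large $N$ there are two experts in $\mathcal E_L$ such that every algorithm has*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\ge N^{-\alpha-\epsilon}$$
*on one of them. Both are deterministic state feedback laws. They can be taken smooth and time varying, within $\epsilon$ of the LQR law of (3) in $C^r$ norm. Alternatively, they can be taken measurable and time invariant.*

*Under the conditions of (b), therefore, $\mathcal M_N=N^{-\alpha+o(1)}$.*

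*Proof sketch.* There are three steps.

1. *Comparing the two kinds of information:* A demonstration retains an amount $\lambda_k\propto e^{-E_k}$ of the energy of $e_k$. Execution retains at most about $e^{-\alpha E_k}$, and some modes attain this.
2. *Upper bound:* Cutting off at $E_k=\log N$ balances variance against bias.
3. *Lower bound:* We hide a critical mode in a small, rapidly oscillating perturbation of the LQR law. The dynamics then reveal nothing about $x_0$ beyond $z$.

The full proof is in Appendices A and B. ∎

Part (a) also bounds the maximum trajectory discrepancy used in [10]. Take $Q=I$, and let $x^\star$ be the trajectory of the policy that minimizes $J$. Then
$$\mathbb E\max_t\|\hat x_t-x_t\|\le\mathbb E\max_t\|x_t^\star-x_t\|+\sqrt{T\,\mathbb E\,\mathrm{Reg}(\hat\pi)}. \tag{7}$$

**Corollary 1 (noise and horizon).** *The exponent satisfies*
$$\min\{1,\lambda_{\min}(W^{-1}P)\}\le\alpha\le\lambda_{\min}\big((I+W)^{-1}(I+P)\big). \tag{8}$$
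*If both noise covariances are multiplied by a factor tending to zero, $\alpha$ tends to the left side. If $(A,B)$ is stabilizable, then, with constants independent of $T$,*
$$c\sum_{t<T}\|A^t\|^2\le\frac1\alpha\le C\sum_{t<T}\|A^t\|^2 .$$

For small noise, $\alpha$ is therefore the worst ratio of the optimal LQR cost to the cost of applying no input, capped at one. Reaching regret $\epsilon$ takes $\epsilon^{-1/\alpha+o(1)}$ demonstrations as $\epsilon\to0$. The power $1/\alpha$ is bounded in $T$ when the spectral radius of $A$ is below one. It grows polynomially when the radius equals one, and exponentially when the radius exceeds one.

The cause is the noise in the recorded inputs. The learner knows its own inputs exactly, so it keeps gaining information about $x_0$ during execution. In a demonstration, that information saturates. The exponent collapses even for time-invariant experts that make the closed loop a contraction.

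**Proposition 1 (contracting experts).** *Let $x_{t+1}=Ax_t+u_t$ be scalar, with unit noise variances and $T\ge2$. For every $\epsilon>0$ and all large $N$, every algorithm has expected regret at least $N^{-(2+A^2)/(1+W)-\epsilon}$ on some smooth time-invariant expert whose closed-loop map is $\frac12$-Lipschitz.*

We next compare against methods that see only windows. In the *$H$-window model*, the learner receives $N$ windows $(y_{t:t+H},v_{t:t+H-1})$ for each $t\le T-H$, all from independent runs of the expert.

**Theorem 2 (comparison against windowed methods).** *Suppose that Assumption 1 holds, $(A,B)$ is controllable, $1\le H\le T-n$, and $L$ exceeds a system-dependent constant. In the $H$-window model, $\mathcal M_N\ge N^{-\epsilon}$ for every $\epsilon>0$ and all large $N$.*

*Proof sketch.* The expert first drives the state close to zero. The last window then carries almost no information about $x_0$, and (6) tends to zero with $P$. See Appendix C. ∎

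The population objectives of BC, rollout-based imitation and PIL are the same in the window model as for whole demonstrations. No guarantee for them that also covers independent windows can therefore give a polynomial rate over $\mathcal E_L$.

Finally, we turn to nonlinear plants.

**Assumption 2.** The map $f$ is continuous. There are $r_0>0$ and $L_f\ge1$ such that every $f(\cdot,u)$ extends holomorphically to $\{x\in\mathbb C^n:\|\operatorname{Im}x\|<r_0\}$, with Jacobian norm at most $L_f$.

**Theorem 3 (nonlinear plants).**

*(a) Under Assumption 2, the method of Section III-D satisfies $\mathbb E\,\mathrm{Reg}(\hat\pi)\le Ce^{-c\sqrt{\log N}}$ uniformly over $\mathcal E_L$.*

*(b) The plant $f(x,u)=\frac12\tanh(x+u)$ satisfies Assumption 2. With $T=2$, $L\ge2$, and unit weights and noise variances, $\mathcal M_N\ge e^{-C\sqrt{\log N}}$ for all large $N$. The hard experts are smooth and time invariant, with contracting closed loops.*

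*Proof sketch.* The response of any policy is analytic in $x_0$, so it is exponentially insensitive to high frequencies in $G$. In the example, the poles of $\tanh$ let the learner detect frequency $\omega$ with strength $e^{-\pi\omega/2}$. The demonstrations reveal it only with strength $e^{-\omega^2/6}$. See Appendix D. ∎

## V. Examples

The values below come from Corollary 1 and are not simulations. Consider a scalar linear plant with noise ratio $\gamma=\Sigma_\eta/\Sigma_\xi$, in the small-noise limit. As $T\to\infty$, we have $\alpha\sim p/\sum_{t<T}A^{2t}$, where $p$ is the positive root of $\gamma B^2p^2+(1-A^2-\gamma B^2)p=1$.

| $A$ | $B$ | $\gamma$ | $\alpha$ for large $T$ |
|---|---|---|---|
| 0.95 | 0.05 | 1 | 0.84 |
| 0.95 | 0.05 | 100 | 0.23 |
| 1 | 1 | 1 | $1.62/T$ |
| 2 | 1 | 1 | $12.7\cdot4^{-T}$ |

The first two rows use the actuated coordinate of the linear example in [10]. Multiplying the standard deviation of the input noise by ten raises the sample complexity from about $\epsilon^{-1.2}$ to about $\epsilon^{-4.4}$.

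## VI. Conclusion

For a known linear plant, the difficulty of imitation from noisy data is set by two matrices: the information in a demonstration and the information gathered in execution. Full-horizon predictors attain the resulting exponent. Short independent windows, or an analytic nonlinearity, can rule out every polynomial rate.

These results assume a known Gaussian initial law, known Gaussian noise and no process noise. The lower bounds are asymptotic in $N$ at fixed $T$, and the upper bounds are not polynomial in $n$. We have not determined the exact exponent for smooth time-invariant experts, or for regret measured directly in the maximum discrepancy.

## References

[1] D. Pomerleau, "ALVINN: An autonomous land vehicle in a neural network," NeurIPS, 1988.

[2] S. Ross and J. A. Bagnell, "Efficient reductions for imitation learning," AISTATS, 2010.

[3] D. Foster, A. Block and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," NeurIPS, 2024.

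[4] N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran, "Toward the fundamental limits of imitation learning," arXiv:2009.05990.

[5] M. Simchowitz, D. Pfrommer and A. Jadbabaie, "The pitfalls of imitation learning when actions are continuous," arXiv:2503.09722.

[6] T. Zhang, D. Pfrommer, C. Pan, N. Matni and M. Simchowitz, "Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control," arXiv:2507.09061.

[7] S. Bo and A. Ghassami, "Causal imitation learning under measurement error and distribution shift," arXiv:2601.22206.

[8] V. Sriraman, P. Liu, D. Hsu and A. Block, "Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback," arXiv:2606.30923.

[9] A. Somalwar, B. Lee, G. Pappas and N. Matni, "Statistical efficiency of single- and multi-step models for forecasting and control," arXiv:2603.23465.

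[10] H. Balim, Y. Hu, Y. Zhang and N. Li, "A model-based approach to imitation learning through multi-step predictions," arXiv:2504.13413.

[11] J. Fan and Y. Truong, "Nonparametric regression with errors in variables," *Ann. Statist.*, 1993.

[12] R. Carroll, A. Delaigle and P. Hall, "Nonparametric prediction in measurement error models," *J. Amer. Statist. Assoc.*, 2009.

[13] K. Seshadreesan, L. Lami and M. Wilde, "Rényi relative entropies of quantum Gaussian states," arXiv:1706.09885.

[14] S. Thangavelu, *Lectures on Hermite and Laguerre Expansions*, Princeton, 1993.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

## Appendix

Facts (F1)–(F5), used throughout, are collected in Appendix E.

### A. Structure of the Linear Problem

**Proof of Lemma 1 and (7).** This is the classical separation argument. For any two trajectories with the same initial state, completing the square gives
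$$\sum_{t<T}\big(\|\hat x_{t+1}-x_{t+1}\|_Q^2+\|\hat u_t-u_t\|_R^2\big)=\sum_{t<T}\|\hat u_t-u_t-K_t(\hat x_t-x_t)\|_{M_t}^2. \tag{9}$$
Write $\hat x_t=A^tx_0+s_t$, where $s_t=\sum_{j<t}A^{t-1-j}B\hat u_j$ is known to the learner. By induction, $\mathcal F_t$ is generated by the seed and the variables $o_j=\hat y_j-s_j=A^jx_0+\hat\xi_j$ for $j\le t$. These do not depend on the policy. At time $T-1$, the statistic $W^{-1}\sum_j(A^j)^\top\Sigma_\xi^{-1}o_j$ is sufficient for $x_0$ and has the form $z_W$.

The $t$th vector on the right of (9) is
$$(\hat u_t-K_ts_t)-(u_t-K_tx_t+K_tA^tx_0).$$
The first bracket can be any $\mathcal F_t$-measurable vector. The second does not depend on the policy, and its conditional mean is $\mathbb E[g_t(x_0)+K_tA^tx_0\mid\mathcal F_t]$. Orthogonal projection gives (1).

Now apply (9) to $\pi$ and the optimal policy, run with the same noise. This shows that $\mathrm{Reg}(\pi)$ is the tracking cost between these two policies. For $Q=I$ we get $\mathbb E\max_t\|\hat x_t-x_t^\star\|^2\le T\,\mathrm{Reg}(\pi)$, and (7) follows. ∎

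**Proof of Lemma 2.** The vector $w-Fx_0$ is a trajectory with zero initial state. By optimality in (3), every such trajectory is $\Sigma^{-1}$-orthogonal to the range of $F$. Hence $z=x_0+P^{-1}F^\top\Sigma^{-1}\varepsilon$. The pair $(\varepsilon,z)$ is Gaussian with $\operatorname{Cov}(\varepsilon,z)=FP^{-1}$ and $\operatorname{Cov}(z)=I+P^{-1}$, which gives the second claim. ∎

The next lemma is where (6) arises. It holds for all $P,W\succ0$. Write $\kappa_k=\|\mathsf T_We_k\|^2$.

**Lemma 3.**

*(i) If $g$ has at most linear growth, then $\mathbb E[\mathsf T_Pg\cdot\mathsf T_Pe_k]=\lambda_k\int ge_k\,dx$.*

*(ii) For all $k$, $\kappa_k\le\kappa_0(1+|k|)^{n-1}e^{-\alpha E_k}$.*

*(iii) Suppose that $\alpha<1$ and $0<\delta<1$. For all large $N$ there is $k$ with $|k|=O(\log N)$, $\lambda_k\le N^{-1-\delta}$ and $\kappa_k\ge N^{-\alpha-5\delta}$.*

*Proof.* Let $x,x'$ be conditionally independent draws from the posterior of $x_0$ given $z_V$. Then $\mathbb E[\mathsf T_Vg\cdot\mathsf T_Vh]=\mathbb E[g(x)h(x')]$. The vectors $s_\pm=\Lambda(x\pm x')/\sqrt2$ are independent centered Gaussians with covariances
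$$X_-=\Lambda(I+V)^{-1}\Lambda,\qquad X_+=2\Lambda^2-X_-\succeq X_- .$$
For a diagonal matrix $\varrho$ with $\|\varrho\|<1$, write $\varrho^k=\prod_i\varrho_i^{k_i}$. Mehler's formula [14] reads
$$\sum_k\varrho^ke_k(x)e_k(x')=\frac{\det\Lambda}{\sqrt{\pi^n\det(I-\varrho^2)}}\exp\Big(-\tfrac12s_+^\top\tfrac{I-\varrho}{I+\varrho}s_+-\tfrac12s_-^\top\tfrac{I+\varrho}{I-\varrho}s_-\Big). \tag{10}$$
The series converges uniformly by (F1).

*(i)* For $V=P$ we have $X_-=\tanh\Theta$ and $X_+=\coth\Theta$. The density of $(x,x')$ is therefore
$$(2\pi)^{-n}\det(\Lambda^2)\exp\big(-\tfrac12s_+^\top\tanh(\Theta)s_+-\tfrac12s_-^\top\coth(\Theta)s_-\big).$$
By (10) with $\varrho=e^{-2\Theta}$, it equals $\sum_k\lambda_ke_k(x)e_k(x')$. Integrate first against $e_k(x')$ and then against $g(x)$.

*(ii)* Take $V=W$ and take expectations in (10). For $s\sim\mathcal N(0,X)$ and $D\succeq0$, we have $\mathbb Ee^{-s^\top Ds/2}=\det(I+XD)^{-1/2}$. Put
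$$Y_\pm=\pm(X_\pm-I)(X_\pm+I)^{-1},$$
so that $(I\pm\varrho)+X_\pm(I\mp\varrho)=(I+X_\pm)(I-Y_\pm\varrho)$. It follows that
$$\sum_k\varrho^k\kappa_k=\kappa_0\det(I-Y_+\varrho)^{-1/2}\det(I-Y_-\varrho)^{-1/2}. \tag{11}$$

The inequality in (6) is equivalent to $X_-\succeq\tanh\beta\Theta$. Since $\alpha\le1$ and $2\coth2s=\coth s+\tanh s$,
$$\tanh\alpha\Theta\preceq X_-\preceq X_+\preceq2\coth2\alpha\Theta-\tanh\alpha\Theta=\coth\alpha\Theta .$$
The map $X\mapsto I-2(I+X)^{-1}$ preserves the order of positive definite matrices. Applying it gives
$$-e^{-2\alpha\Theta}\preceq-Y_-\preceq Y_+\preceq e^{-2\alpha\Theta}.$$
Hence the $2n$ eigenvalues $\mu_i$ of the two matrices $e^{\alpha\Theta}Y_\pm e^{\alpha\Theta}$ lie in $[-1,1]$.

Substitute $\varrho=\zeta e^{2\alpha\Theta}$ in (11), with $\zeta$ small. The right side becomes $\kappa_0\prod_i(1-\mu_i\zeta)^{-1/2}$. Its Taylor coefficients are bounded by those of $\kappa_0(1-\zeta)^{-n}$. Therefore
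$$\sum_{|k|=j}e^{\alpha E_k}\kappa_k\le\kappa_0\binom{n+j-1}{j}\le\kappa_0(1+j)^{n-1}.$$

*(iii)* For $0<\beta<\alpha$, the matrices $e^{\beta\Theta}Y_\pm e^{\beta\Theta}$ have norm below one. The corresponding power series thus converges at $\zeta=1$, and
$$\sum_ke^{\beta E_k}\kappa_k=\kappa_0\Delta(\beta)^{-1/2},\qquad\Delta(\beta)=\prod_\pm\det(I-e^{\beta\Theta}Y_\pm e^{\beta\Theta}).$$
The function $\Delta$ is entire and is positive on $(0,\alpha)$. Since $\alpha<1$, maximality in (6) makes $X_--\tanh\alpha\Theta$ singular. Then $e^{-2\alpha\Theta}-Y_-$ is singular too. So $\Delta$ vanishes at $\alpha$, to some finite order $j\ge1$.

Let $U$ be the measure with mass $e^{\alpha E_k}\kappa_k$ at $E_k$, for each $k$. Its Laplace transform is asymptotic to $cs^{-j/2}$ as $s\downarrow0$. By (F2), $U([0,E])\sim c'E^{j/2}$. Hence $U((E,(1+\delta)E])\ge1$ for all large $E$. This interval contains $E_k$ for $O(E^n)$ indices, so one of them has $\kappa_k\ge e^{-(\alpha+2\delta)E}$. Take $E=(1+\delta)\log N$ and use $\lambda_0\le1$. ∎

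### B. Upper and Lower Bounds for Linear Plants

**Proof of Theorem 1(a).** Fix a scalar coordinate $g$ of $G$, so that $|g(x)|\le L(1+\|x\|)$. Let $g_k=\int ge_k\,dx$. Let $\hat g$, $\hat g_k$ and $b$ be the same coordinate of $\hat G$, $\hat G_k$ and $d-F(I+P)^{-1}z$.

By Lemma 2, $b$ is a coordinate of $w+(\varepsilon-\mathbb E[\varepsilon\mid z])$, and the term in parentheses is independent of $z$. Since $\mathbb E[\|x_0\|^2\mid z]\le n+\|z\|^2$,
$$\mathbb E[b\mid z]=\mathsf T_Pg(z),\qquad\mathbb E[b^2\mid z]\le CL^2(1+\|z\|^2).$$
Lemma 3(i) now gives $\mathbb E\hat g_k=g_k$ and $\|\mathsf T_Pe_k\|^2=\lambda_k$.

The functions $\mathsf T_Pe_k$ are uniformly bounded and $z$ is Gaussian. Splitting at $\|z\|^2=C\log N$ gives
$$\mathbb E\big[(1+\|z\|^2)\,\mathsf T_Pe_k(z)^2\big]\le C\lambda_k\log N+C/N .$$
If $E_k\le\log N$, then $\lambda_k\ge\lambda_0/N$, and so
$$\mathbb E(\hat g_k-g_k)^2\le CL^2e^{E_k}\frac{\log N}N. \tag{12}$$

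By (F4), Minkowski's inequality and Lemma 3(ii),
$$\begin{aligned}\big(\mathbb E\|\mathsf T_W(\hat g-g)\|^2\big)^{1/2}\le{}&CL\sum_{E_k\le\log N}\Big(\frac{\log N}{N}(1+|k|)^{n-1}e^{(1-\alpha)E_k}\Big)^{1/2}\\&+CL\sum_{E_k>\log N}(1+|k|)^{(3n-1)/2}e^{-\alpha E_k/2}.\end{aligned}$$
There are $O((1+E)^n)$ indices with $E_k\le E$. Hence each sum is at most $C(\log N)^{5n/2}N^{-\alpha/2}$.

Since $\mathcal F_t\subseteq\mathcal F_{T-1}$, conditioning on $\mathcal F_t$ gives a norm no larger than that of $\mathsf T_W$. Inserting (5) in (1) proves the bound.

The constants used only the dimensions and upper bounds on $\|P\|$, $\|P^{-1}\|$, $1/\alpha$, $\|K_t\|$, $\|M_t\|$ and the noise covariances. For Schur stable $A$, the Riccati matrices and $W$ are bounded uniformly in $T$, and $P\succeq\Sigma_\xi^{-1}$. Then $1/\alpha$ is also bounded, by (8). ∎

For the lower bound, adding a multiple of $e_k$ to the expert is not enough, because the data could also reveal $e_k^2$. We need a perturbation whose distribution depends linearly on $e_k$.

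**Lemma 4.** *Fix $P,W\succ0$, $\epsilon>0$ and $r\in\mathbb N$. There are smooth functions $h_\pm:\mathbb R^n\to\mathbb R$, depending on $N$, with the following properties as $N\to\infty$.*

1. *$\|h_\pm\|_{C^r}\to0$.*
2. *Let $o$ be $h_\pm(x_0)$ plus independent $\mathcal N(0,1)$ noise. The total variation distance between the two laws of $N$ independent copies of $(z_P,o)$ tends to zero.*
3. *Eventually, $\|\mathsf T_W(h_+-h_-)\|^2\ge N^{-\alpha(P,W)-\epsilon}$.*

*Proof.* If $\alpha=1$, take the constants $h_\pm=\pm N^{-(1+\epsilon)/2}$.

Otherwise, fix $0<\delta<1/5$ with $(2r+7)\delta<\epsilon$, and take $k$ from Lemma 3(iii). Let $g=ce_k$, with $c$ independent of $k$ and small enough that $|g|\le\frac12$. By (F1), the derivatives of $g$ of order $j$ are $O((\log N)^{j/2})$.

For $|\gamma|\le\frac12$, let $\vartheta(\phi,\gamma)$ solve $\vartheta+\gamma\sin\vartheta=\phi$, and put $\sigma(\phi,\gamma)=\cos\vartheta$. This function is smooth and $2\pi$-periodic in $\phi$. For every continuous $\Psi$, a change of variables gives
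$$\frac1{2\pi}\int_0^{2\pi}\Psi(\sigma(\phi,\gamma))\,d\phi=\frac1{2\pi}\int_0^{2\pi}\Psi(\cos\vartheta)(1+\gamma\cos\vartheta)\,d\vartheta. \tag{13}$$
The right side is affine in $\gamma$. Set $\Omega=N^\delta$, $a=\Omega^{-r-1}$ and
$$h_\pm(x)=a\,\sigma\big(\Omega x[1],\pm g(x)\big).$$
Then $\|h_\pm\|_{C^r}\le C/\Omega$, which proves property 1.

For property 2, apply (F5) with $l>2/\delta$ to the posterior given $z_P=z$ and to the function $\varphi(o-a\sigma(\phi,\pm g(x)))$. Its $x$-derivatives up to order $l$ are at most $C(\log N)^{l/2}e^{-o^2/4}$. By (13), for large $N$ the conditional density of $o$ is within $N^{-2}e^{-o^2/4}$ of
$$\bar p_\pm(o\mid z)=q_0(o)\pm q_1(o)\,\mathsf T_Pg(z),\qquad q_j(o)=\frac1{2\pi}\int_0^{2\pi}\varphi(o-a\cos\vartheta)\cos^j\vartheta\,d\vartheta .$$
Replacing the true conditional densities by $\bar p_\pm$ changes the $N$-sample laws by $O(1/N)$ in total variation.

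Since $|q_1|\le q_0$ and $|\mathsf T_Pg|\le\frac12$, the $\chi^2$-divergence between the two new one-sample laws is at most $8\|\mathsf T_Pg\|^2\le CN^{-1-\delta}$. Property 2 follows from (F3).

Finally, (13) shows that the mean of $\sigma(\cdot,\gamma)$ is $\gamma/2$. By (F5), $\mathsf T_W(h_+-h_-)=a\,(\mathsf T_Wg+O(N^{-2}))$ uniformly. Its squared norm is at least $ca^2N^{-\alpha-5\delta}=cN^{-\alpha-(2r+7)\delta}$, which proves property 3. ∎

**Proof of Theorem 1(b).** Let $K_t^\circ$ and $P_t$ be the gains and cost-to-go matrices of (3). The matrices
$$A+BK_t^\circ=(I+B\Sigma_\eta B^\top P_{t+1})^{-1}A$$
are invertible. Under this law, therefore, $x_{T-1}=\Phi x_0$ with $\Phi$ invertible.

Let $w_b$ be the trajectory with zero initial state whose only nonzero input is $u_{T-1}=b$. Choose $b$ so that $\|w_b\|_{\Sigma^{-1}}=1$. Take $h_\pm$ from Lemma 4, applied with $\epsilon/2$. The two experts follow $K_t^\circ$, and at the last step they add $b\,h_\pm(\Phi^{-1}x_{T-1})$. Their trajectories are
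$$w=Fx_0+h_\pm(x_0)\,w_b .$$
By property 1, for large $N$ they are within $\epsilon$ of the LQR law in $C^r$, and they lie in $\mathcal E_L$ once $L$ is large enough.

The vector $w_b$ is $\Sigma^{-1}$-orthogonal to the range of $F$. A demonstration thus splits into three parts: the statistic $z$, the scalar $o=w_b^\top\Sigma^{-1}d$, and independent noise whose law does not depend on the expert. The pair $(z,o)$ has the law in property 2. So the two data laws are asymptotically indistinguishable.

The two experts satisfy $g^+_{T-1}-g^-_{T-1}=b(h_+-h_-)$. By Lemma 1 and $M_{T-1}\succeq R$, every policy has
$$\mathrm{Reg}_+(\pi)+\mathrm{Reg}_-(\pi)\ge\frac{\|b\|_R^2}{2T}\|\mathsf T_W(h_+-h_-)\|^2. \tag{14}$$
Property 3 and (F3) give the lower bound.

To obtain time-invariant experts, we encode time in the state. Choose $\nu\in\mathbb R^n$ and $b'\in\mathbb R^m$ with $\nu^\top Bb'=1$. For $\gamma>0$, the sets
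$$Z_t=\{x:\nu^\top x\in\gamma(\mathbb Z+t/T)\},\qquad1\le t\le T,$$
are disjoint and Lebesgue null. On $Z_t$ with $t<T$, use the time-$t$ law. Elsewhere, use the law for $t=0$. In each case add $sb'$, with $s\in[0,\gamma)$ chosen so that the next state lies in $Z_{t+1}$.

For almost every $x_0$, this rule uses the correct law at every step. The laws are Lipschitz, so at fixed $N$ the trajectory changes by $O(\gamma)$, uniformly in $x_0$. The total variation bound and (14) therefore persist, up to an arbitrarily small error, for small $\gamma$. ∎

**Proof of Corollary 1.** Let $p=1/(2\sinh^2\theta)$ be an eigenvalue of $P$, and let $0<\beta\le1$. Concavity of $\tanh$ gives
$$\coth2\theta\coth\beta\theta=(1+p)\frac{\tanh\theta}{\tanh\beta\theta}\le\frac{1+p}\beta .$$
Convexity of $\sinh$ gives
$$\coth2\theta\coth\beta\theta-1=p\,\frac{\cosh((2-\beta)\theta)}{\cosh\theta}\cdot\frac{\sinh\theta}{\sinh\beta\theta}\ge\frac p\beta .$$
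These two bounds imply (8). Scaling the noise down scales $P$ and $W$ up by a common factor, which gives the small-noise limit.

Under stabilizability, $\Sigma_\xi^{-1}\preceq P\preceq CI$ uniformly in $T$. By (8), $1/\alpha$ is then comparable to $\|W\|$. This is comparable to $\operatorname{tr}W$, and hence to $\sum_{t<T}\|A^t\|^2$. ∎

### C. Comparison against Windowed Methods

**Proof of Theorem 2.** By controllability, there is $K$ with $(A+BK)^n=0$. Put $\Phi_\gamma=(A+(1-\gamma)BK)^{T-H}$. Since $T-H\ge n$, we have $\Phi_\gamma\to0$ as $\gamma\downarrow0$. Its determinant is a polynomial in $\gamma$ that is nonzero at $\gamma=1$. Hence $\Phi_\gamma$ is invertible for all small $\gamma>0$.

Let the experts use the gain $(1-\gamma)K$ for $T-H$ steps. Afterwards they use the LQR law of (3) with horizon $H$, whose cost matrix we denote by $P^{(H)}$. The map $x_0\mapsto x_{T-1}$ is invertible, so they can add $b\,h_\pm(x_0)$ at the last step, as before. All gains are bounded uniformly in $\gamma$, so one value of $L$ suffices.

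Only the last window depends on the sign. By the same orthogonal splitting, it is equivalent to the pair $(z_{P'},o)$ with
$$P'=\Phi_\gamma^\top P^{(H)}\Phi_\gamma .$$
As $\gamma\downarrow0$, $P'\to0$ and all eigenvalues of the corresponding $\Theta$ diverge. For each fixed $\beta$, the right side of the inequality in (6) then tends to $I$. Since $W\succ0$, it follows that $\alpha(P',W)\to0$.

Fix $\gamma$ with $\alpha(P',W)<\epsilon/3$, and take $h_\pm$ from Lemma 4 for $P'$, $W$ and $\epsilon/3$. Then (14) and (F3) finish the proof. ∎

### D. Contracting Experts and Nonlinear Plants

Fix a smooth $2\pi$-periodic function $\chi(\phi)=\sum_l\chi_le^{il\phi}$ such that $|\chi|\le1$, $\chi(\phi+\pi)=-\chi(\phi)$, $\chi_1\ne0$, and $\chi=0$ near $\frac\pi2\mathbb Z$. One example is $\cos\phi$ times a suitable nonnegative $\frac\pi2$-periodic bump.

**Lemma 5.** *Let $n=1$ and $\Sigma=I$. Suppose that $w=\mathsf ax_0+\Psi(\omega x_0+\phi_0)$, where $\mathsf a$ is a fixed vector and $\Psi$ is smooth and $2\pi$-periodic. There is a density $\bar p$, independent of $\phi_0$, such that the density $p$ of $d$ satisfies*
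$$|p/\bar p-1|\le2\sum_{l\ge1}\exp\Big(-\frac{l^2\omega^2}{2(1+\|\mathsf a\|^2)}\Big).$$

*Proof.* Let $q(x,\phi)=\varphi(x)\varphi(d-\mathsf ax-\Psi(\phi))$. Expanding in a Fourier series in $\phi$ gives
$$p(d)=\sum_le^{il\phi_0}\frac1{2\pi}\int_0^{2\pi}e^{-il\phi}\int q(x,\phi)e^{il\omega x}\,dx\,d\phi .$$
Let $\bar p$ be the term $l=0$. Each $q(\cdot,\phi)$ is a positive multiple of a Gaussian density with variance $1/(1+\|\mathsf a\|^2)$. Its characteristic function bounds the other terms. ∎

**Proof of Proposition 1.** Choose $\phi_*>0$ and a smooth $\pi$-periodic function $\tau$ such that $\tau(\phi)=\phi$ and $\chi(\phi)=0$ for $|\phi|\le\phi_*$. Consider the experts
$$u=-Ax+\frac\rho\omega\big(\tau(\omega x)\pm\chi(\omega x)\big).$$
Fix $\rho>0$, independently of $\omega$, so small that the closed loops are $\frac12$-Lipschitz and $\rho(|\tau|+|\chi|)\le\phi_*$. Also require $\rho\ne A+K_{T-1}$.

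For $t\ge1$ we then have $x_t=\rho^{t-1}x_1$ and $u_t=(\rho-A)x_t$. Lemma 5 applies with $\|\mathsf a\|^2=1+A^2$ and $\phi_0\in\{0,\pi\}$. Take $\omega^2=(2+A^2)(1+\delta)\log N$. Each one-sample law is then within $O(N^{-1-\delta})$ of $\bar p$ in $\chi^2$-divergence.

The difference $g_{T-1}^+-g_{T-1}^-$ is a fixed nonzero multiple of $\chi(\omega\,\cdot)/\omega$. The posterior given $z_W$ has variance $1/(1+W)$ and a nondegenerate Gaussian mean. Hence
$$\|\mathsf T_W\chi(\omega\,\cdot)\|^2=(2+o(1))\,|\chi_1|^2e^{-\omega^2/(1+W)} .$$
Use Lemma 1 as in (14), apply (F3), and take $\delta$ small. ∎

For the nonlinear upper bound, let $w^\pi$ be the trajectory of a policy $\pi$, and put $\|w^\pi\|_2^2=\mathbb E\|w^\pi\|^2$.

**Lemma 6.** *Under Assumption 2, every policy with $\|w^\pi\|_2<\infty$ satisfies*
$$\|\mathbb E[w^\pi e_k(x_0)]\|\le C(1+\|w^\pi\|_2)\,e^{-c\sqrt{|k|}},$$
*with constants independent of the policy.*

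*Proof.* By conditioning on the seed, we may assume that the policy is deterministic. Fix the observations $y=\hat y_{0:T-1}$, which fixes the inputs. Let $\hat x_t(x)$ and $w(x,y)$ be the resulting state and trajectory from $x_0=x$. The likelihood $p(y\mid x)$ is the product of the $\mathcal N(0,\Sigma_\xi)$ densities at $\hat y_t-\hat x_t(x)$.

Put $r_1=r_0L_f^{-T}/2$. By induction, these functions extend holomorphically to a neighborhood of $\{x+ib:\|b\|\le r_1\}$, and $\|\hat x_t(x+ib)-\hat x_t(x)\|\le r_0/2$ there. Thus each factor of $|p(y\mid x+ib)|$ is a bounded multiple of a Gaussian density whose mean has moved by a bounded amount. Both the multiple and the shift depend only on earlier observations. Integrating out $\hat y_{T-1},\dots,\hat y_0$ in turn gives
$$\int\frac{|p(y\mid x+ib)|^2}{p(y\mid x)}\,dy\le C. \tag{15}$$

For $\zeta=\zeta'+i\zeta''\in\mathbb C^n$, let $\Gamma(x,\zeta)=\sum_k\zeta^ke_k(x)/\sqrt{k!}$. By the generating function in (F1),
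$$|\Gamma(x+ib,\zeta)|\le C\exp\Big(\tfrac12\|\zeta\|^2-\tfrac12\|\Lambda x-\sqrt2\zeta'\|^2-\sqrt2\,\zeta''^{\top}\Lambda b\Big).$$
Write
$$\mathbb E[w^\pi\Gamma(x_0,\zeta)]=\iint w(x,y)\,p(y\mid x)\,\varphi(x)\,\Gamma(x,\zeta)\,dx\,dy .$$
For each $y$, shift the $x$-contour by $ib$, where $\|b\|=r_1$ and $\Lambda b$ points along $\zeta''$. The Gaussian decay of the integrand justifies the shift. Cauchy–Schwarz and (15) then give
$$\begin{aligned}\|\mathbb E[w^\pi\Gamma(x_0,\zeta)]\|&\le C(1+\|w^\pi\|_2)\,e^{\|\zeta\|^2/2-c\|\zeta''\|}\big(\mathbb Ee^{-\|\Lambda x_0-\sqrt2\zeta'\|^2}\big)^{1/2}\\&\le C(1+\|w^\pi\|_2)\,e^{\|\zeta\|^2/2-c\|\zeta\|}.\end{aligned}$$
Apply Cauchy's estimate on the polydisc with radii $\sqrt{\max(k_i,1)}$. By Stirling's formula, this gives the claim up to a factor $\prod_i(1+k_i)^{1/4}$, which is absorbed by decreasing $c$. ∎

**Proof of Theorem 3(a).** With $z=y_0$, the conclusions of Lemma 2 hold for any plant, and hence so does (12). For $E_k\le\frac12\log N$ it gives
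$$\mathbb E\|\hat G_k-G_k\|^2\le CN^{-1/2}\log N,\qquad G_k=\int Ge_k\,dx .$$
Set $\hat G_k=0$ for the other indices.

Let $\pi'$ minimize $J$ to within $1/N$. Comparison with the zero-input policy shows that $\|w^{\pi'}\|_2\le C$ and $\|w^{\hat\pi}\|_2\le CZ$, where $Z=1+\sum_k\|\hat G_k\|$. By (F4), $\mathbb EZ^2\le C(\log N)^{4n}$.

Let $\langle\cdot,\cdot\rangle_*$ be the bilinear form of the tracking cost. Given $x_0$, the learner's and the expert's trajectories are independent. Hence $J(\pi)-\hat J(\pi)$ equals $2\,\mathbb E\langle w^\pi,(\hat G-G)(x_0)\rangle_*$ plus a term that does not depend on $\pi$. By (F4) and Lemma 6,
$$\mathrm{Reg}(\hat\pi)\le\frac2N+CZ\sum_k\|\hat G_k-G_k\|\,e^{-c\sqrt{|k|}} .$$
In root mean square, the retained indices contribute $O(N^{-1/4}\sqrt{\log N})$ to the sum. The others contribute at most
$$C\sum_{E_k>\frac12\log N}(1+|k|)^ne^{-c\sqrt{|k|}}\le Ce^{-c'\sqrt{\log N}} .$$
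Take expectations and apply Cauchy–Schwarz. ∎

**Proof of Theorem 3(b).** The derivative of $\tanh$ is bounded on $|\operatorname{Im}x|<\pi/4$, so Assumption 2 holds. Put $\omega=\sqrt{12\log N}$ and $a=\omega^{-2}$. For $j=0,1,2,3$, let expert $j$ be
$$u=-x+\operatorname{artanh}\big(2a\chi(\omega x+j\pi/2)\big).$$
Its closed loop is $x\mapsto a\chi(\omega x+j\pi/2)$, which is a contraction for large $N$.

*The data.* We have $|\omega x_1|\le1/\omega$, and $\chi$ vanishes near $\frac\pi2\mathbb Z$. For large $N$, therefore, $u_1=-x_1$ and $x_2=0$, and the experts lie in $\mathcal E_2$. Lemma 5 applies with $\|\mathsf a\|^2=2$ and gives $|p/\bar p-1|=O(N^{-2})$. So the four data laws are asymptotically indistinguishable.

*The regret.* Fix a policy. If $\mathrm{Reg}_0\ge1$, the sum of the four regrets is at least one. Otherwise the policy has bounded cost, so $\mathbb E\hat u_0^2\le C$ and $\mathbb E\hat u_1^2<\infty$. Let
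$$D_j=\mathbb E[a\chi(\omega x_0+j\pi/2)\mid\mathcal F_1],$$
and note that $D_{j+2}=-D_j$. The terms of $2J$ that involve $\hat u_1$ are $(\hat u_1+x_1)^2+h(\hat x_1+\hat u_1)$, where $h=\frac14\tanh^2$ has $h''\le\frac12$.

Under expert $j$, compare the policy with the one that replaces $\hat u_1$ by $\hat u_1-D_j/2$. Add the comparisons for $j$ and $j+2$. The quadratic terms fall by $\frac32\mathbb ED_j^2$ in total, and the $h$ terms rise by at most $\frac18\mathbb ED_j^2$. Hence
$$\sum_{j=0}^3\mathrm{Reg}_j\ge\tfrac12\,\mathbb E[D_0^2+D_1^2]. \tag{16}$$

Given $\mathcal F_0$, we have $x_0\sim\mathcal N(\mu,\frac12)$ with $\mu=\hat y_0/2$. Also $\hat y_1=\frac12\tanh(x_0+\hat u_0)+\hat\xi_1$ has conditional second moment at most $5/4$. Cauchy–Schwarz against $\hat y_1$ gives
$$\mathbb E[D_j^2\mid\mathcal F_0]\ge\frac{a^2}5\Big(\mathbb E\big[\chi(\omega x_0+j\pi/2)\tanh(x_0+\hat u_0)\mid\mathcal F_0\big]\Big)^2. \tag{17}$$

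For $\nu>0$, let $I(\nu)=\mathbb E[e^{i\nu x_0}\tanh(x_0+\hat u_0)\mid\mathcal F_0]$. Move the contour to $\operatorname{Im}x=\pi$. It crosses one pole, at $-\hat u_0+i\pi/2$, where $\tanh(\cdot+\hat u_0)$ has residue one. Thus
$$|I(\nu)|=2\sqrt\pi\,e^{\pi^2/4-(\hat u_0+\mu)^2}e^{-\pi\nu/2}+O(e^{-\pi\nu}),$$
with an absolute implied constant. Since $\chi$ has only odd harmonics, the inner expectation in (17) equals $2\operatorname{Re}(i^j\chi_1I(\omega))+O(e^{-3\pi\omega/2})$.

By Markov's inequality, $|\hat u_0+\mu|\le C$ with probability at least $\frac12$. On this event, the squares of these expectations for $j=0$ and $j=1$ sum to at least $ce^{-\pi\omega}$. By (16), every policy has $\sum_j\mathrm{Reg}_j\ge c\,\omega^{-4}e^{-\pi\omega}$. Fact (F3) completes the proof. ∎

### E. Technical Lemmas

**(F1) Hermite functions [14].** The $\psi_j$ form a uniformly bounded orthonormal basis of $L^2(\mathbb R)$. They satisfy
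$$\sqrt2\,s\psi_j=\sqrt j\,\psi_{j-1}+\sqrt{j+1}\,\psi_{j+1},\qquad\sqrt2\,\psi_j'=\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1},$$
and $\sum_j\zeta^j\psi_j(s)/\sqrt{j!}=\pi^{-1/4}\exp(-s^2/2+\sqrt2\zeta s-\zeta^2/2)$.

**(F2) Karamata's theorem [15, XIII.5].** Let $U$ be a measure on $[0,\infty)$ whose Laplace transform is asymptotic to $cs^{-q}$ as $s\downarrow0$, with $c,q>0$. Then $U([0,E])\sim cE^q/\Gamma(q+1)$ as $E\to\infty$.

**(F3) Le Cam's method.** Suppose that finitely many experts have data densities $p_j$, and that $\sum_j\mathrm{Reg}_j(\pi)\ge\Delta$ for every policy. Integrating against $\min_jp_j$ shows that every algorithm has
$$\sum_j\mathbb E_j\mathrm{Reg}_j(\hat\pi)\ge\Delta\int\min_jp_j .$$
The integral tends to one if the pairwise total variation distances tend to zero. By Pinsker's inequality, this happens when each one-sample law has $\chi^2$-divergence $o(1/N)$ from a common law.

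**(F4) Expansion.** *Let $|g(x)|\le L(1+\|x\|)$ and $g_k=\int ge_k\,dx$. Then $|g_k|\le CL(1+|k|)^n$. If $\mathsf S$ is a bounded linear map from $L^2(\mathcal N(0,I))$ to a Hilbert space and $\sum_k(1+|k|)^n\|\mathsf Se_k\|<\infty$, then $\mathsf Sg=\sum_kg_k\mathsf Se_k$.*

*Proof.* By Cauchy–Schwarz and (F1),
$$\int(1+|s|)|\psi_j|\,ds\le C\|(1+s^2)\psi_j\|_{L^2}\le C(1+j).$$
This gives the coefficient bound. The expansion holds for $g$ restricted to a ball, because convergence in $L^2(dx)$ implies convergence in $L^2(\mathcal N(0,I))$. Let the radius grow and use dominated convergence. ∎

**(F5) Averaging.** *Let $\Psi(x,\phi)$ be smooth and $2\pi$-periodic in $\phi$, with mean $\bar\Psi(x)$ over $\phi$. Suppose that its $x$-derivatives of orders $0,\dots,l$ are bounded by $M$, where $l\ge2$. For $x\sim\mathcal N(\mu,V)$ with $V\succ0$,*
$$\big|\mathbb E\,\Psi(x,\Omega x[1])-\mathbb E\,\bar\Psi(x)\big|\le C_{l,V}M\Omega^{-l},$$
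*uniformly in $\mu$.*

*Proof.* Expand $\Psi$ in a Fourier series in $\phi$. Integrating by parts $l$ times in $x[1]$ bounds the term of frequency $j\ne0$ by $C_{l,V}M|j\Omega|^{-l}$. Sum over $j$. ∎
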